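\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Q}{\mathbb Q}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\Ge}{\mathsf{Ge}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\Hi}{\mathsf{Hi}}

\title{Three Nested Fixed Points for Temporal Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ll-closed temporal constraints of Bodirsky and K\'ara are tractable, but Datalog cannot solve them. We determine how Datalog has to be interleaved with greatest fixed points in order to do so. Every finite ll-closed language is solved by a program with three nested fixed points, in the order least, greatest, least. For some of these languages no program with two nested fixed points, or with three in the opposite order, is correct, whatever the arity of its predicates. More generally, for every nesting pattern of length at least two we characterize the finite temporal languages that it solves. Exactly three classes arise.
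\end{abstract}

\noindent\emph{Keywords:} constraint satisfaction, temporal reasoning, Datalog, fixed-point alternation, ll-closed constraints

\section{Introduction}

Local consistency is the classical method for reasoning about time points. It decides satisfiability for the point algebra and for the Ord-Horn language of Nebel and B\"urckert~\cite{NB}, so these problems are solved by Datalog programs. Bodirsky and K\'ara~\cite{BKll} found a larger tractable language, the \emph{ll-closed} relations, which also contains the AND/OR precedence constraints used in scheduling~\cite{MSS}. They proved that Datalog fails for this language, already for the relation $R^{\min}$ defined by $x>y\vee x>z$.

All temporal constraint languages have since been classified by computational complexity~\cite{BKclass}. Bodirsky and Rydval~\cite{BR} showed that, apart from trivial languages and up to reversing the order, a temporal constraint satisfaction problem (CSP) is expressible in fixed-point logic exactly when its language is preserved by one of three operations called min, mi, and ll. They also identified the problems in Datalog. Over finite domains, Datalog and fixed-point logic express the same CSPs~\cite{ABD,BKo}. This paper is about the gap between the two for temporal constraints.

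For $R^{\min}$ the gap is small. An instance is unsatisfiable if and only if the rule
\[
\Hi(x)\leftarrow R^{\min}(x,y,z),\ \Hi(y),\ \Hi(z)
\]
has a non-empty \emph{greatest} fixed point. The algorithm of~\cite{BKll} for general ll-closed constraints is more involved. It searches a graph, inside a loop that removes sinks, inside a loop that contracts variables. The relation $R^{\min}$ only accounts for the middle loop. We ask whether the whole nesting is necessary.

To make this precise we use Datalog programs whose predicates have \emph{priorities}. Odd priorities stand for least fixed points, even priorities for greatest fixed points, and larger priorities are further outside. A program has \emph{index} $[a,b]$ if its priorities lie between $a$ and $b$. We show that every finite ll-closed language is solved by a program of index $[1,3]$. For the language consisting of
\[
x<y,\qquad x>y\vee x>z\vee x=y=z,\qquad u=v\rightarrow x=y
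\]
this is optimal: no program of index $[0,2]$ solves it, and hence no program with only two priorities does. There is no restriction on the arity of the predicates.

We then extend the answer to all finite temporal languages (Theorem~\ref{thm:main}). Again we set trivial languages aside and work up to reversing the order.
\begin{itemize}
\item Index $[0,1]$ solves exactly the \emph{split} languages. These combine Ord-Horn with precedence constraints that may be conditioned on equalities.
\item Index $[1,2]$ solves, in addition, exactly the languages preserved by min or mi and the \emph{grounded} ll-closed languages, defined in Section~\ref{sec:rel}. Index $[0,2]$ solves nothing more.
\item Index $[1,3]$ solves the remaining ll-closed languages. Larger indices solve nothing more.
\end{itemize}
Thus a temporal CSP that is expressible in fixed-point logic can be expressed without negation and universal quantifiers, and only ll-closed languages and their duals need three priorities. It also follows that ll-closed constraints cannot in general be reduced by Datalog to $R^{\min}$, or to any language preserved by min or mi.

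Horn clauses with priorities go back to Charatonik et al.~\cite{Horn}. Alternation of fixed points gives a strict hierarchy in the modal $\mu$-calculus~\cite{Bra,Arn}, while in full fixed-point logic it collapses on finite structures~\cite{Imm}. Hierarchy theorems are proved with games designed for the purpose, and they do not locate a given CSP. Our lower bounds combine instances of large girth, as in~\cite{BKll}, with a pumping of infinite derivations in the spirit of Rabin~\cite{Rab}. The two inner fixed points of our program are the usual ones for almost-sure reachability in Markov decision processes~\cite{dA}. The correctness proofs for the programs follow the algorithms of~\cite{BKll,BKclass}.

\section{Temporal Constraint Languages and Parity Datalog}
\label{sec:prelim}

A \emph{temporal relation} is a relation with a first-order definition in $(\Q,<)$. Whether it contains a tuple depends only on the weak linear order of the entries. A \emph{language} $\Gamma$ is a set of temporal relations; in this paper it is always finite. An instance of $\CSP(\Gamma)$ consists of a finite non-empty set of variables and finitely many constraints $R(x_1,\dots,x_n)$ with $R\in\Gamma$. A \emph{solution} is an assignment of rationals that satisfies all constraints. The \emph{dual} of $\Gamma$ is obtained by reversing the order, and has the same satisfiable instances.

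A language \emph{pp-defines} a relation if the relation can be defined from it with conjunction, equality, and existential quantification. An operation \emph{preserves} a relation if the relation is closed under its componentwise application. Operations that preserve all relations of $\Gamma$ are called \emph{polymorphisms}, and they preserve everything that $\Gamma$ pp-defines. A tuple is \emph{injective} if its entries are pairwise distinct.

Let $\lex$ be an injective binary operation on $\Q$ that orders pairs lexicographically. Let ll be one that puts the pairs $(a,b)$ with $a\le0$ first, ordered by $\lex(a,b)$, and then the pairs with $a>0$, ordered by $\lex(b,a)$. For $l\ge1$ we write
\[
W(z_0;z_1,\dots,z_l)\quad\text{for}\quad z_0>z_1\vee\dots\vee z_0>z_l\vee z_0=z_1=\dots=z_l .
\]
The letter $W$ alone denotes the ternary relation $W(x;y,z)$. It pp-defines $x\ge y$ as $W(x;y,y)$, and $W(x;y,z,z')$ as $\exists w\,(W(x;y,w)\wedge W(w;z,z'))$. An \emph{ll-Horn formula} is a conjunction of clauses of the forms
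\begin{align*}
(u_1=v_1\wedge\dots\wedge u_n=v_n)&\rightarrow z_0>z_1\vee\dots\vee z_0>z_l &&(\text{\emph{strict}},\ l\ge0),\\
(u_1=v_1\wedge\dots\wedge u_n=v_n)&\rightarrow W(z_0;z_1,\dots,z_l) &&(\text{\emph{weak}},\ l\ge1),
\end{align*}
where $n\geq 0$. We call the equations on the left the \emph{premises}. Of the binary operations min and mi from~\cite{BKclass} we need only what is stated here and in Theorem~\ref{thm:known}.

\begin{theorem}[from \cite{BKll,BCW}; see {\cite[Theorem 2.11]{BGR}}]
A temporal relation is preserved by ll (\emph{ll-closed}) if and only if it has an ll-Horn definition, and then it is also preserved by $\lex$. It is preserved by min if and only if it is a conjunction of clauses $x\circ_1y_1\vee\dots\vee x\circ_ny_n$ with $\circ_i\in\{>,\ge\}$. It is preserved by mi if and only if it is a conjunction of such clauses with $\circ_i\in\{\ne,>,\ge\}$ and at most one $\ge$ per clause.
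\end{theorem}

A \emph{parity Datalog program}, or just \emph{program}, is a finite set of rules $\psi\leftarrow\phi_1,\dots,\phi_n$ of atomic formulas. The symbols of $\Gamma$ occur only in bodies. All other predicates are \emph{intensional}, and each has a natural number as its \emph{priority}. One of them is the nullary predicate $\false$.

Let $\Phi$ be an instance. An \emph{atom over $\Phi$} is an intensional predicate applied to variables of $\Phi$. A \emph{rule instance} is obtained by substituting variables of $\Phi$ into a rule so that all formulas with symbols from $\Gamma$ become constraints of $\Phi$. A \emph{derivation} is a finite or infinite tree of atoms with two properties:
\begin{itemize}
\item every node is the head of a rule instance whose intensional body atoms are its children;
\item on every infinite branch, the largest priority that occurs infinitely often is even.
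\end{itemize}
Its root is called \emph{derivable}. A program \emph{solves} $\CSP(\Gamma)$ if $\false$ is derivable exactly over the unsatisfiable instances. We say that $\Gamma$ \emph{has index} $[a,b]$ if some program with priorities in $[a,b]$ solves $\CSP(\Gamma)$. Ordinary Datalog is index $[1,1]$. Shifting all priorities by $2$ changes nothing, so we may assume $a\in\{0,1\}$.

The derivable atoms form the winning region of a finite parity game, in which one player picks rule instances and the other picks body atoms. We use two standard consequences~\cite{EJ}. First, derivability is definable by nested least and greatest fixed points, and hence in fixed-point logic. Second, there is a \emph{positional choice}: one rule instance for each derivable atom, such that unfolding these instances from any derivable atom gives a derivation.

A \emph{Datalog reduction} (cf.~\cite{ABD,DO}) maps an instance with variable set $X$ to an equisatisfiable instance with variable set $\{1,\dots,q\}\times X^e$, for fixed $q$ and $e$. For each relation symbol and each choice of the first components of its arguments, the new constraints are computed by an ordinary Datalog program.

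\begin{lemma}\label{lem:transfer}
Suppose that $\Gamma$ has index $[a,b]$ with $a<b$. If $\CSP(\Delta)$ has a Datalog reduction to $\CSP(\Gamma)$, then $\Delta$ has index $[a,b]$. This applies when every relation of $\Delta$ is pp-definable in $\Gamma$ and contains an injective tuple.
\end{lemma}

\begin{proof}
In the program for $\Gamma$, replace each variable by an $e$-tuple, and record the first components in the names of the predicates. Replace the symbols of $\Gamma$ by the predicates that the reduction computes, and give all predicates of the reduction an odd priority from $[a,b]$. They do not depend on the other predicates, so they keep their meaning.

A pp-definable relation with an injective tuple has a pp-definition without equations, because these can be substituted away. Replacing constraints by such definitions is a Datalog reduction. It represents $x$ by $(1,x,\dots,x)$, and a quantified variable introduced for $R(\bar x)$ by $(i,\bar x)$, padded with repetitions, where $i>1$ identifies $R$ and the variable.
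\end{proof}

\section{Split and Grounded Languages}
\label{sec:rel}

Only the weak clauses of an ll-Horn formula can force variables to be equal. The index of an ll-closed language depends on two properties of these clauses.

\begin{definition}
A relation $R$ is \emph{split} if it has an ll-Horn definition in which every weak clause has $l=1$. It is \emph{grounded} if it has an ll-Horn definition in which every weak clause has the following property: if $a\in R$ violates the conclusion, then there is a premise $u=v$ with
\[
a[u]\ne a[v]\quad\text{and}\quad\min(a[u],a[v])\le a[z_0].
\]
A language is split (grounded) if all its relations are.
\end{definition}

Both properties are decidable, since there are only finitely many clauses on a given set of variables.

\medskip
\noindent\emph{Example.} The Ord-Horn relations and $R^{\min}$ are split. In particular, so is the relation $I$ defined by $u=v\rightarrow x=y$. The relations $<$ and $W$ are grounded, and so is $u\le x\wedge(u=v\rightarrow x\ge y)$. We will see that $W$ is not split and that $I$ is not grounded.

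\begin{proposition}\label{prop:W}
An ll-closed relation $R$ that is not split pp-defines $W$.
\end{proposition}

\begin{proof}
Call a clause \emph{simple} if it is strict, or weak with $l=1$. There is a tuple $e\notin R$ that satisfies all simple clauses implied by $R$. Identify the coordinates on which $e$ agrees. Identifications can be written as premises, so the new tuple has the same property for the new relation. Hence we may assume that $e$ is injective. Then $R$ is non-empty and implies no equation between distinct coordinates. Applying $\lex$ repeatedly, we find an injective tuple in $R$.

The tuple $e$ violates a clause of an ll-Horn definition of $R$, and the premises of this clause are trivial. So there are distinct coordinates $z_0,\dots,z_l$ such that $z_0$ is below all of $z_1,\dots,z_l$ in $e$, but in no injective tuple of $R$. Choose them with $l$ minimal; clearly $l\ge1$. By minimality, for each $j\geq 1$ there is an injective $a_j\in R$ with $a_j[z_j]<a_j[z_0]<a_j[z_i]$ for all $i\notin\{0,j\}$.

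The relation $R$ implies $W(z_0;z_1,\dots,z_l)$. Indeed, if $b\in R$ had $b[z_0]\le b[z_i]$ for all $i$ and $b[z_0]<b[z_j]$, then $z_0$ would be below all of $z_1,\dots,z_l$ in the injective tuple $\lex(b,a_j)$. Since $e$ violates both this clause and its strict version, we have $l\ge2$, and $R$ does not imply the strict version. Therefore the projection $P$ of $R$ to $z_0,\dots,z_l$ contains the constant tuples, and it contains some but not all injective tuples.

We next define $\le$. Among the pp-definable relations that contain the constant tuples and some but not all injective tuples, let $T$ have least arity. Every proper projection of $T$ contains all injective tuples. Suppose that the coordinate $y$ is least in an injective $a\in T$; we may assume $a[y]=0$. Then the tuples $\mathrm{ll}(a,b)$ with $b\in T$ show that $T$ contains all injective tuples in which $y$ is least. Fix such a $y$. As $T$ omits an injective tuple, some coordinate $x$ is least in no injective tuple of $T$.

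Intersect the images of $T$ under all permutations of the coordinates that fix $y$. The result contains the constant tuples, and its injective tuples are exactly those in which $y$ is least. Each of its tuples $b$ has $b[y]\le b[x]$, as we see from $\lex(b,a)$. So its projection to $(y,x)$ is $\le$.

Finally, consider
\[
\exists z_0,\dots,z_l\Big(P(z_0,\dots,z_l)\wedge z_0\le x\wedge y\le z_1\wedge z\le z_2\wedge\bigwedge_{i\ge3}z_0\le z_i\Big).
\]
This formula implies $x>y$, $x>z$, or $x\ge\max(y,z)$, and hence $W(x;y,z)$. Conversely, the three cases $x>y$, $x>z$, and $x=y=z$ are witnessed by a tuple ordered like $a_1$, a tuple ordered like $a_2$, and a constant tuple.
\end{proof}

In a language that is not grounded, equalities can be passed from later to earlier time points. We isolate this in a definition.

\begin{definition}
A \emph{lever} of $\Gamma$ is a conjunction $\phi$ of constraints with relations pp-definable in $\Gamma$, together with variables $p,q,u_1,v_1,\dots,u_r,v_r$ (not necessarily distinct), such that
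\begin{itemize}
\item $\phi$ implies $p\le q$ and $\big(\bigwedge_ju_j=v_j\big)\rightarrow p=q$;
\item $\phi$ has a solution $s^=$ in which $u_j=v_j$ for all $j$;
\item $\phi$ has a solution $s^<$ in which $p$ is strictly below $q$ and all $u_j,v_j$.
\end{itemize}
\end{definition}

Necessarily $r\ge1$. For example, $(u=v\rightarrow p=q)\wedge p\le q$ is a lever of $\{W,I\}$.

\begin{lemma}\label{lem:lever}
If $\Gamma$ is ll-closed, pp-defines $W$, and is not grounded, then it has a lever.
\end{lemma}

\begin{proof}
Take an ll-Horn definition of a relation $R\in\Gamma$ that is not grounded. Replace a weak clause by its strict version whenever $R$ implies the latter. Some remaining weak clause fails the condition for groundedness, say for the tuple $a$.

Let $\phi$ consist of $R$, the premises of this clause that hold in $a$, and the inequalities $z_0\le z_i$. Let $u_j=v_j$ be the other premises. Put $p=z_0$, and let $q$ be some $z_i$ with $a[z_i]>a[z_0]$. Then $a$ serves as $s^<$. Since $R$ does not imply the strict version, some tuple of $R$ satisfies all premises and $z_0=\dots=z_l$. It serves as $s^=$.
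\end{proof}

\begin{proposition}\label{prop:H}
Suppose that $\Gamma$ pp-defines $W$ and has a lever. Then there are $r\ge1$, positive rationals $c_{i,j}$ for $i\ge0$ and $1\le j\le r$, and a pp-definable relation $H(x,z,z',t,g_1,g_1',t_1,\dots,g_r,g_r',t_r)$ with the following properties.
\begin{itemize}
\item[(H1)] If $H$ holds and $\min(g_j,g_j')\ge t_j$ for all $j$, then $x>\min(z,z')$ or $x\ge t$.
\item[(H2)] $H$ holds if $\min(g_j,g_j')<0<t_j$ for all $j$.
\item[(H3)] $H$ holds if $W(x;z,z',t)$ holds and, for some $i\ge1$, we have $t\in\{c_{i,1},\dots,c_{i,r}\}$ and $g_j=g_j'=t_j=c_{i-1,j}$ for all $j$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose a lever $\phi$ with $r$ minimal. We claim that if $r\ge2$, then $s^=(p)\ne s^=(u_j)$ for all $j$. Suppose that $s^=(p)=s^=(u_r)$. By minimality, $\phi\wedge u_r=v_r$ does not imply $p=q$, so it has a solution $s'$ with $p<q$. Let $\phi'$ be a copy of $\phi$ on primed variables, and consider
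\[
\phi\wedge\phi'\wedge u_r'=v_r'\wedge\bigwedge_{j<r}\big(a_j\le u_j,v_j,u_j',v_j'\le b_j\big)\wedge\bigwedge_{u\in\{u_r,v_r\}}\big(q'\le u\wedge W(q';p',u)\big)
\]
with new variables $a_j,b_j$. If $a_j=b_j$ for all $j<r$, then we obtain in turn $p'=q'$, $u_r=v_r=q'$, and $p=q$. Using $s^=$ on both copies gives a solution with $a_j=b_j$ for all $j<r$.

For a second solution, use $s^<$ on $\phi$. On $\phi'$ use an order-isomorphic copy of $s'$ that lies above $s^<(p)$ and below all $s^<(u_j),s^<(v_j)$. Let $a_j$ and $b_j$ be the minimum and the maximum of the four values they enclose. Then $p$ is below $q$ and all $a_j,b_j$. So we have a lever with $r-1$ pairs, and this contradiction proves the claim.

We now choose the $c_{i,j}$ so that every tuple $(c_{i,j},c_{i-1,1},\dots,c_{i-1,r})$ is ordered like $(s^=(p),s^=(u_1),\dots,s^=(u_r))$. If $r=1$ and $s^=(p)=s^=(u_1)$, let all of them be $1$. Otherwise we construct rows $(c_{i,1},\dots,c_{i,r})$ that are ordered like $(s^=(u_1),\dots,s^=(u_r))$. Given row $i-1$, the permitted positive values for $c_{i,j}$ form a non-empty open interval, and we place row $i$ inside it.

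Define $H$ by existentially quantifying the variables of $\phi$ in
\[
\phi\wedge\bigwedge_j\bigwedge_{u\in\{u_j,v_j\}}\big(W(u;g_j,g_j')\wedge u\le t_j\big)\wedge W(q;p,t)\wedge W(x;z,z',p).
\]
Under the assumption of (H1) we get $u_j=v_j=t_j$ for all $j$, and thus $p=q\ge t$. The last conjunct then gives the conclusion. For (H2), take an order-isomorphic copy of $s^<$ with all $u_j,v_j$ between $0$ and $\min_jt_j$, and with $p<x$. For (H3), take a copy of $s^=$ with $p=q=t$ and $u_j=v_j=t_j$.
\end{proof}

\section{Programs for Temporal Constraints}
\label{sec:prog}

Let $\Gamma$ be ll-closed, and fix an ll-Horn definition of each of its relations. For a clause $c$ in the definition of $R(\bar x)$, let $[c]$ stand for $R(\bar x)$ together with $\Eq(u,v)$ for all premises $u=v$ of $c$. Consider the following rules.
\begin{align}
\Path(x,x)&\leftarrow \label{r1}\\
\Path(z_0,y)&\leftarrow[c],\ \Path(z_j,y),\ \Ge(z_i,y)\text{ for all }i\notin\{0,j\} &&(c\text{ weak},\ 1\le j\le l)\label{r2}\\
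\Path(z_0,\infty)&\leftarrow[c],\ \Ge(z_1,\infty),\dots,\Ge(z_l,\infty)&&(c\text{ strict})\label{r3}\\
\Ge(x,y)&\leftarrow\Path(x,y)\label{r4}\\
\Eq(x,y)&\leftarrow\Path(x,y),\ \Path(y,x)\label{r5}\\
\false&\leftarrow\Path(x,\infty)\label{r6}
\end{align}
Here $\Path(\cdot,\infty)$ and $\Ge(\cdot,\infty)$ are unary predicates, and rules \eqref{r2} and \eqref{r4} are also present with $\infty$ in place of $y$. Both $\Path(x,y)$ and $\Ge(x,y)$ assert $x\ge y$, and $\Eq(x,y)$ asserts $x=y$. We give priority $1$ to $\Path$ and $\false$, priority $2$ to $\Ge$, and priority $3$ to $\Eq$.

\begin{theorem}\label{thm:upper}
Every ll-closed language has index $[1,3]$. Every grounded language has index $[1,2]$. Every split language has index $[0,1]$ and index $[1,2]$.
\end{theorem}

\begin{proof}
Suppose first that $\false$ is not derivable over $\Phi$. We construct a solution. Call a clause of $\Phi$ \emph{active} if $\Eq(u,v)$ is derivable for all its premises. For a non-empty set $U$ of variables, consider the active clauses with $z_0,\dots,z_l\in U$. For the weak ones we draw arcs from $z_0$ to $z_1,\dots,z_l$, and for the strict ones we call $z_0$ \emph{blocked}.

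Assume that every vertex of $U$ reaches a blocked vertex. For $\Path(x,\infty)$ with $x\in U$, use \eqref{r3} if $x$ is blocked. Otherwise use \eqref{r2} with the first arc of a shortest path to a blocked vertex. Attach fixed derivations to the $\Eq$-atoms. An infinite branch either enters one of those, or it meets $\Ge$ infinitely often and $\Eq$ never. So $\false$ is derivable, a contradiction.

Hence there is a strongly connected component $U'$ without outgoing arcs and without blocked vertices. The same argument, with shortest paths to $y$ and rule \eqref{r1}, derives $\Path(x,y)$ and thus $\Eq(x,y)$ for all $x,y\in U'$.

Start with the set $U$ of all variables, remove such a component repeatedly, and assign $i$ to the $i$-th component removed. A clause whose premises hold under this assignment is active. When its variable $z_0$ is removed, either some $z_i$ was removed earlier, or the clause is weak and all $z_i$ are removed together with $z_0$. So the assignment is a solution.

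Conversely, suppose that $\Phi$ has a solution $s$ and that $\false$ has a derivation. Call an atom \emph{wrong} if its assertion fails under $s$; in particular $\false$ and all atoms containing $\infty$ are wrong. We follow a branch of wrong atoms. The head of \eqref{r1} is never wrong. A wrong head of \eqref{r4}, \eqref{r5}, or \eqref{r6} has a wrong child. At \eqref{r2} and \eqref{r3} we take the first of the following steps that applies.
\begin{itemize}
\item[(a)] If $s(z_i)<s(z_0)$ for some $i$, go to the $\Path$- or $\Ge$-atom for $z_i$.
\item[(b)] If the clause is weak and $s(z_0)=\dots=s(z_l)$, go to $\Path(z_j,y)$.
\item[(c)] Otherwise $s$ violates the conclusion of the clause; go to a wrong $\Eq$-atom.
\end{itemize}
The branch is infinite. Since $\Eq$ has priority $3$, step (c) occurs only finitely often. Afterwards the value of the first argument never increases, and it decreases whenever the branch enters a $\Ge$-atom. So eventually all priorities are $1$, a contradiction. This proves the first statement.

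If $\Gamma$ is grounded, use definitions that witness this, and give $\Eq$ priority $1$. The construction of a solution is unchanged. In step (c) at a weak clause we can now choose the premise so that the first argument of the next $\Path$-atom has value at most $s(z_0)$. Step (c) at a strict clause occurs at most once, because there are no atoms containing $\infty$ below an $\Eq$-atom. So again the branch meets $\Ge$ only finitely often, a contradiction.

If $\Gamma$ is split, use definitions that witness this. Rules \eqref{r1}, \eqref{r2}, and \eqref{r5} without $\infty$ do not mention $\Ge$. With priority $1$ they form an ordinary Datalog program, and what it derives holds in every solution. Replace the other rules by
\[
\Hi(x)\leftarrow\Path(x,z_0),[c],\Hi(z_1),\dots,\Hi(z_l)\quad(c\text{ strict}),\qquad\false\leftarrow\Hi(x),
\]
where $\Hi$ has priority $0$ or $2$. Given a solution, a derivation of $\Hi(x)$ would yield an infinite decreasing sequence of values of variables. If every vertex of $U$ reaches a blocked vertex, then $\Hi$ is derivable on $U$. So the construction of a solution goes through as before.
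\end{proof}

\begin{proposition}\label{prop:min}
A language preserved by min or by mi has index $[1,2]$.
\end{proposition}

\begin{proof}
In both programs $\Hi$ has priority $2$, all other predicates have priority $1$, and there is a rule $\false\leftarrow\Hi(x)$.

For min we take $\Hi(x)\leftarrow L(x)$. For each clause $\bigvee_ix\ge y_i\vee\bigvee_ix>z_i$ of $R(\bar x)$ we add a rule with head $L(x)$ whose body consists of $R(\bar x)$, all $L(y_i)$, and all $\Hi(z_i)$. Given a solution, following true literals yields an infinite branch that meets $\Hi$ only finitely often. So $\false$ is not derivable.

For mi we take the rule $L(u,u)\leftarrow$. For each clause of $R(\bar x)$ we add a rule whose body consists of $R(\bar x)$, $L(u,x)$, the atom $L(u,w)$ for every literal $x\ne w$, and $\Hi(z)$ for every literal $x>z$ or $x\ge z$. The head is $L(u,y)$ if there is a literal $x\ge y$, and $\Hi(u)$ otherwise. Given a solution and a derivation of $\false$, choose a node $\Hi(u)$ where $u$ has least value. The part of the tree between this node and the next $\Hi$-nodes is finite. By induction, $x$ and $u$ have the same value for all atoms $L(u,x)$ in that part. Then the clause used at $\Hi(u)$ is violated, a contradiction.

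Now suppose, for either program, that $\false$ is not derivable, and let $U$ be a non-empty set of variables. Say that an atom is \emph{obtained} if it has a finite proof, with at least one rule application, from the hypotheses $\Hi(v)$ for $v\in U$. Some $\Hi(u)$ with $u\in U$ is not obtained, since otherwise these proofs could be glued to a derivation.

For min, let $U'$ be the set of all such $u$. For mi, fix one such $u$ and let $U'$ be the set of $x\in U$ for which $L(u,x)$ is obtained. In both cases $U'\neq\emptyset$. Give $U'$ a common value, larger than the values outside $U$ and smaller than those in $U\setminus U'$. By the form of the rules, every clause with $x\in U'$ then has a true literal. Removing such sets one after the other gives a solution.
\end{proof}

\section{ll-closed Constraints and Fewer Priorities}
\label{sec:lower}

In this section we prove two lower bounds.

\begin{theorem}\label{thm:A}
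Suppose that $\Gamma$ pp-defines $<$ and a relation $V(x,y,z,z')$ such that
\begin{itemize}
\item[(V1)] if $V$ holds and $x\le\min(y,z,z')$, then $x=y$;
\item[(V2)] $V$ holds if $x=y=z=z'$ or $\min(z,z')<\min(x,y)$.
\end{itemize}
Then $\Gamma$ does not have index $[0,1]$.
\end{theorem}

\begin{theorem}\label{thm:B}
If $\Gamma$ pp-defines $<$ and $W$ and has a lever, then it does not have index $[0,2]$.
\end{theorem}

The relation $W(x;y,z,z')$ satisfies (V1) and (V2), and we take it as $V$ for Theorem~\ref{thm:B}. Note that $\exists y\,(V(x,y,z,z')\wedge x<y)$ defines $R^{\min}(x,z,z')$. By Lemma~\ref{lem:transfer} we may therefore assume that $\Gamma=\{V,R^{\min}\}$ in the first theorem. In the second we may assume that $\Gamma=\{V,H,<\}$, with $H$ from Proposition~\ref{prop:H}.

For a finite non-empty $D\subset\Q$, let $\Theta_D$ be the instance with variable set $D$ that has all constraints that are true of these numbers. It is satisfiable. We will turn a derivation of $\false$ over an unsatisfiable instance into one over some $\Theta_D$. The difficulty is to keep $D$ finite although the derivation is infinite.

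A \emph{ring} consists of disjoint non-empty sets of variables, the \emph{layers} $1,\dots,N$, and one constraint for each of these variables $x$. If $x$ is in layer $a<N$, it is an \emph{inner} constraint $V(x,y,z,z')$ with $y,z,z'$ in layer $a+1$. If $x$ is in layer $N$, it is an \emph{outer} constraint, which involves two variables $z,z'$ of layer $1$. For $N\ge2$ we define an instance $\Phi_N$ as follows.
\begin{itemize}
\item For Theorem~\ref{thm:A}, it is a single ring with outer constraints $R^{\min}(x,z,z')$.
\item For Theorem~\ref{thm:B}, it has a ring $(i,j)$ for all $0\le i\le N$ and $1\le j\le r$. Each ring has an additional variable $t_{i,j}$, its \emph{top}. We call $i$ the \emph{level} of the ring and of its variables and constraints. The outer constraints are $W(x;z,z',t_{0,j})$ at level $0$, and
\[
H(x,z,z',t_{i,j},g_1,g_1',t_{i-1,1},\dots,g_r,g_r',t_{i-1,r})
\]
at level $i\ge1$, where $g_n,g_n'$ lie in layer $1$ of ring $(i-1,n)$. Finally there is one constraint $x_0<t_{N,1}$, with $x_0$ in a layer of ring $(N,1)$.
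\end{itemize}
The variables in the layers are called \emph{ordinary}. We require that the bipartite incidence multigraph of the constraints and the ordinary variables has girth larger than $2N$. To achieve this, start with one variable in each layer, pass to a finite cover of the incidence multigraph, and add the constraint on $x_0$ at the end. Finite multigraphs have finite covers of arbitrarily large girth, because free groups are residually finite.

\begin{lemma}
The instances $\Phi_N$ are unsatisfiable.
\end{lemma}

\begin{proof}
Given a solution and a ring, choose an ordinary variable $x$ of the ring with least value, and among these one in the highest layer. By (V1) it lies in layer $N$. In its outer constraint we have $x\le\min(z,z')$, which contradicts $R^{\min}$ in the first construction. In the second, (H1) and induction on the level show that $x$, and hence every ordinary variable of the ring, is at least as large as the top. This contradicts $x_0<t_{N,1}$.
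\end{proof}

A set $C$ of variables is \emph{closed} if
\begin{itemize}
\item with an ordinary variable it contains the top of its ring, if there is one, and
\item with two ordinary variables of a constraint it contains all of them.
\end{itemize}
A constraint lies \emph{inside} $C$ if all its variables are in $C$. If $C$ is closed, a constraint that is not inside $C$ has at most one ordinary variable in $C$. The \emph{hull} of a set is its least closed superset, and the hull of an atom is the hull of its arguments. Let $d$ be the largest arity in $\Gamma$.

\begin{lemma}\label{lem:hull}
The hull of a set of $n\le N$ variables of $\Phi_N$ has at most $2dn$ elements.
\end{lemma}

\begin{proof}
Start with the given ordinary variables as isolated vertices of the incidence graph. As long as some constraint has at least two but not all of its ordinary variables present, add it with its ordinary variables. During the first $n$ steps the graph is a forest, by the girth condition. So each step reduces the number of components, and there are at most $n$ steps. Adding the tops at most doubles the number of variables.
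\end{proof}

From now on we fix a program with priorities in $\{0,1,2\}$ that solves $\CSP(\Gamma)$. Let $k\ge2$ bound the arities of its predicates and the number of variables in its rules. We consider only $N\ge k$, and put
\[
\kappa=2dk,\qquad\lambda=2\kappa+2 .
\]
Hulls of atoms have at most $\kappa$ elements. When closed sets $C\subseteq C'$ are given, we call the variables in $C$ \emph{old} and those in $C'\setminus C$ \emph{new}. A constraint is \emph{new} if it lies inside $C'$ but not inside $C$. The point of the next lemma is that the number of values does not depend on $|C'|$.

\begin{lemma}\label{lem:ring}
Let $C\subseteq C'$ be closed, with $|C|\le\kappa$ and $|C'|<N$. Fix a ring and $\lambda$ consecutive integers, and give the old ordinary variables of the ring arbitrary larger values. Then its new ordinary variables can be given values among these integers such that
\begin{itemize}
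\item every new inner constraint of the ring has $x=y=z=z'$ or $\min(z,z')<\min(x,y)$;
\item every new outer constraint of the ring has $\min(z,z')<x$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that the integers are $0,\dots,2\kappa+1$. The new inner constraints of the ring span a forest in the incidence graph. Call such a constraint \emph{free} if it has no old variable, and \emph{tied} if it has one. Group the new ordinary variables into the classes that are connected by free constraints. For each tied constraint pick a new variable $z^*\in\{z,z'\}$. Draw an arc to the class of $z^*$ from the class of $x$ if $x$ is new, and from the class of $y$ if $y$ is new.

Contracting the classes leaves a forest. A directed walk along arcs gives a walk in this forest that alternates between classes and tied constraints and never turns back, so it is a path. Two tied constraints on this path cannot share their old variable, since that would close a cycle. Hence directed walks have at most $\kappa$ arcs. Let $h(u)$ be the length of the longest one that starts in the class of $u$.

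Since $|C'|<N$, some layer $a_0$ is disjoint from $C'$. Give $u$ the value $h(u)$ if its layer is smaller than $a_0$, and $h(u)+\kappa+1$ otherwise. A new inner constraint lies on one side of $a_0$. If it is free, its variables get equal values. If it is tied, $z^*$ is below $x$ and $y$. If there is a new outer constraint, then $1<a_0<N$. One of its variables $z,z'$ is new and has value at most $\kappa$, whereas $x$ has a larger value.
\end{proof}

A \emph{partial solution} is a map $s$ from a closed set to $\Q$ that satisfies the constraints inside this set. For an atom $\alpha$, we write $s(\alpha)$ for the result of applying $s$ to its arguments. An \emph{open derivation} is like a derivation, except that some leaves other than the root are declared \emph{open} and need no rule instance. The following lemma deals with the priorities $0$ and $1$.

\begin{lemma}\label{lem:pump}
For every $K\geq 1$ there is an $S$ such that the following holds for all $N>S$. Let $\rho$ exceed the number of atoms over $\Phi_N$. Let $\mathcal S_0,\dots,\mathcal S_\rho$ be sets of partial solutions with values in a finite set $D$, each closed under restriction to closed sets. Assume:
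\begin{itemize}
\item[(E)] If $m<\rho$ and $C\subseteq C'$ are closed, with $|C|\le\kappa$ and $|C'|\le S$, then every $s\in\mathcal S_m$ with domain $C$ extends to some $s'\in\mathcal S_{m+1}$ with domain $C'$ that takes at most $K$ values.
\end{itemize}
Let $\alpha$ be derivable over $\Phi_N$, and let $s\in\mathcal S_0$ have the hull of $\alpha$ as its domain. Then $s(\alpha)$ has an open derivation over $\Theta_D$ in which every open leaf has the form $s'(\beta)$, where $\beta$ is derivable over $\Phi_N$ and has priority $2$, and $s'\in\bigcup_m\mathcal S_m$ has the hull of $\beta$ as its domain.
\end{lemma}

\begin{proof}
Let $L$ exceed the number of atoms that can be formed from $K$ values. A tree of rule instances of depth at most $L$ involves at most $n$ variables, where $n$ depends only on $L$ and the program. Put $S=2dn$.

Fix a positional choice over $\Phi_N$. For a derivable atom $\alpha$, consider the paths from the root in its unfolding that have no atom of priority $2$ after the root. Let $\mathrm{rk}(\alpha)$ be the largest number of atoms of priority $1$ after the root on such a path. None of these atoms can repeat, since we could otherwise iterate the cycle and violate the parity condition. So $\mathrm{rk}(\alpha)<\rho$. We prove the statement for all $s\in\mathcal S_m$ with $m+\mathrm{rk}(\alpha)<\rho$, by induction on $\mathrm{rk}(\alpha)$.

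Unfold the positional choice from $\alpha$, and stop at depth $L$ and at non-root nodes of positive priority. Let $C'$ be the hull of all variables in the rule instances used. Then $|C'|\le S$ by Lemma~\ref{lem:hull}. Extend $s$ to $s'\in\mathcal S_{m+1}$ on $C'$ by (E). The map $s'$ sends the rule instances used to rule instances over $\Theta_D$.

Let $Y_i$ be the set of images of the non-root nodes of priority $0$ and depth at most $i$. These sets increase and have fewer than $L$ elements, so $Y_i=Y_{i+1}$ for some $i<L$. Hence $s(\alpha)$ and every atom of $Y_i$ is the head of a rule instance whose intensional body atoms lie in $Y_i$ or are images $s'(\beta)$ of non-root nodes of positive priority. Unfolding these instances from $s(\alpha)$ gives an open derivation whose infinite branches have priority $0$ after the root.

If an open leaf $s'(\beta)$ has priority $1$, then $\mathrm{rk}(\beta)<\mathrm{rk}(\alpha)$, and we attach the open derivation given by induction. The remaining open leaves have the required form.
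\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Suppose that the program has only the priorities $0$ and $1$. Put $K=\kappa+\lambda$, take $N>S$ and $\rho$ as in Lemma~\ref{lem:pump}, and let $D=\{-\lambda\rho,\dots,-1\}$. Let $\mathcal S_m$ consist of the partial solutions whose values lie in $D$ and are at least $-\lambda m$. Condition (E) follows from Lemma~\ref{lem:ring} and (V2). Apply Lemma~\ref{lem:pump} to $\false$ and the empty map. There are no open leaves, so $\false$ is derivable over $\Theta_D$, a contradiction.
\end{proof}

For Theorem~\ref{thm:B} we fix a level $J$. Rings below $J$ get the constant values $c_{i,j}$. At level $J$ we use Lemma~\ref{lem:ring}, which consumes values. Above $J$ the outer constraints hold by (H2), and a fixed supply of values suffices. At an atom of priority $2$ we switch to a similar atom that has no variables at level $J$, so the consumed values become available again.

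\begin{proof}[Proof of Theorem~\ref{thm:B}]
\emph{Choice of the level.} For a natural number $\theta$, the \emph{$\theta$-pattern} of an atom $\alpha$ is the isomorphism type of its hull, equipped with
\begin{itemize}
\item the atom $\alpha$ and the constraints inside the hull;
\item the set of tops and the relation of having the same level;
\item the weak order of the ordinary variables by layer;
\item the label $(i,j)$ on every variable of a ring $(i,j)$ with $i\le\theta$, including the top.
\end{itemize}
For each $\theta$ there are finitely many $\theta$-patterns, over all $N$ together. For $n>\theta$, let $\mathcal P(\theta,n)$ be the set of $\theta$-patterns of those derivable atoms of priority $2$, over instances $\Phi_N$ with $N\ge n$, whose hull has no variable with level in $(\theta,n]$. This set decreases with $n$, so it is constant from some $n=F(\theta)>\theta$ on. Put $\theta_0=0$, $\theta_{e+1}=F(\theta_e)$, and $J=\theta_{\kappa+1}$.

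Let $K=2\lambda+r(J+1)$, take $S$ from Lemma~\ref{lem:pump}, and let $N_0>\max(S,J,k)$. For every $e\le\kappa$ and every pattern in $\mathcal P(\theta_e,N_0)$, fix an atom over an instance $\Phi_N$ that witnesses its membership. These atoms, and the atom $\false$ over $\Phi_{N_0}$, are the \emph{representatives}. They involve finitely many instances, and from now on we consider only those. Let $\rho$ exceed the number of atoms over each of them, and put
\[
M=\lambda\rho,\qquad D=\{-M-\kappa-1,\dots,-1\}\cup\{c_{i,j}: i\le J,\ 1\le j\le r\}.
\]

\emph{The partial solutions.} A \emph{profile} of a partial solution $s$ at level $i$ is a non-increasing map
\[
f\colon\{0,\dots,N\}\to\{-M-\kappa-1,\dots,-M-1\}
\]
such that every ordinary variable $x$ of level $i$ in the domain of $s$, say in layer $a$, has $s(x)\ge f(a)$, with equality unless $f(a-1)>f(a)$. Let $\mathcal S_m$ consist of the partial solutions with values in $D$ that satisfy the following on their domain.
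\begin{itemize}
\item[(A1)] All variables of a ring $(i,j)$ with $i<J$ have value $c_{i,j}$. The top $t_{J,j}$ has value $c_{J,j}$. All other tops have positive values.
\item[(A2)] The ordinary variables of level $J$ have values at least $-\lambda m$.
\item[(A3)] There is a profile at every level $i>J$.
\end{itemize}
These conditions are preserved by restriction.

We verify (E). New variables get the values prescribed by (A1), and new tops above level $J$ get $c_{0,1}$. For the rings of level $J$ we apply Lemma~\ref{lem:ring} with the integers $-\lambda(m+1),\dots,-\lambda m-1$. At each level $i>J$ we fix a profile $f$ and give the value $f(a)$ to the new variables of layer $a$. Then (A1)--(A3) hold for $m+1$. The number of values is at most $\kappa+r(J+1)+\lambda+\kappa+1\le K$. It remains to check the new constraints.

Below level $J$, the inner constraints and the outer constraints of level $0$ have constant arguments, and the other outer constraints hold by (H3). At level $J$, the inner constraints hold by (V2). The outer ones have $x>\min(z,z')$, so they hold by (H3).

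Consider an inner constraint above level $J$, with $x$ in layer $a$. One of $y,z,z'$ is new and has value $f(a+1)$. The value of $x$ is at least $f(a)\ge f(a+1)$. If it exceeds $f(a+1)$, then $W(x;y,z,z')$ holds. Otherwise $f(a)=f(a+1)$, and by the definition of a profile all four variables have this value.

In an outer constraint above level $J$, one variable of each pair $g_n,g_n'$ is new. It has level at least $J$, so its value is negative. All tops are positive, and (H2) applies. Finally, if $x_0<t_{N,1}$ is new, then $x_0$ is new and negative. This proves (E).

\emph{Returning to a representative.} Let $X$ be the set of all $s(\alpha)$, where $\alpha$ is a representative and $s\in\mathcal S_0$ has the hull of $\alpha$ as its domain. By Lemma~\ref{lem:pump}, each atom in $X$ has an open derivation over $\Theta_D$. We claim that every open leaf $s'(\beta)$ lies in $X$ again.

The hull of $\beta$ has at most $\kappa$ elements. So for some $e\le\kappa$ it has no variable with level in $(\theta_e,\theta_{e+1}]$. The $\theta_e$-pattern of $\beta$ therefore lies in $\mathcal P(\theta_e,\theta_{e+1})=\mathcal P(\theta_e,N_0)$. Let $\alpha$ be its representative. Transporting $s'$ along the isomorphism gives a partial solution $s$ on the hull of $\alpha$, with $s(\alpha)=s'(\beta)$. We have to show that $s\in\mathcal S_0$.

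Every variable in the hull of $\alpha$ has level at most $\theta_e<J$ or greater than $N_0>J$. Variables of the first kind have the same label as their counterparts, and tops correspond to tops. This gives (A1), and (A2) is vacuous.

For (A3), the ordinary variables at a level greater than $J$ correspond to those at a single level $i$ in the hull of $\beta$. The map $s'$ has a profile $f$ at level $i$. For $i>J$ this is (A3). For $i\le J$ all values at level $i$ are at least $-M$, so we can start with $f(0)=-M-1$ and let $f$ drop by one at each of the at most $\kappa$ occupied layers.

Now define $\tilde f(0)=f(0)$. If layer $a$ is occupied at the given level in the hull of $\alpha$ and corresponds to layer $b$, put $\tilde f(a)=f(b)$. Otherwise put $\tilde f(a)=\tilde f(a-1)$. The correspondence preserves the order of the layers, so $\tilde f$ is non-increasing. For corresponding layers we also have $\tilde f(a-1)\ge f(b-1)$, so $\tilde f$ drops at $a$ whenever $f$ drops at $b$. Hence $\tilde f$ is a profile of $s$, and the claim follows.

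Start with $\false\in X$ and attach open derivations to open leaves indefinitely. An infinite branch either stays in one open derivation from some point on, or it passes through infinitely many atoms of priority $2$. In both cases it satisfies the parity condition. So $\false$ is derivable over the satisfiable instance $\Theta_D$, a contradiction.
\end{proof}

\section{The Classification}

To treat arbitrary languages we need the following known results. Let $R^{\mathrm{mix}}(x,y,z)$ be the relation $x=y\vee z<\min(x,y)$.

\begin{theorem}\label{thm:known}
Let $\Gamma$ be a language without a constant polymorphism.
\begin{itemize}
\item[(a)] $\CSP(\Gamma)$ is expressible in fixed-point logic if and only if $\Gamma$ or its dual is preserved by min, mi, or ll \cite[Theorem 1.3]{BR}.
\item[(b)] $\Gamma$ is preserved by all permutations of $\Q$, or it pp-defines $<$, or it pp-defines the betweenness, cyclic order, or separation relation. None of the last three relations is preserved by min, mi, or ll \cite{BKclass}.
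\item[(c)] If $\Gamma$ is preserved by all permutations and by an operation that depends on two arguments, such as min, mi, or ll, then it has a binary injective polymorphism \cite{BKeq}.
\item[(d)] If $\Gamma$ pp-defines $<$, is preserved by min or mi, and has no binary injective polymorphism, then it pp-defines $R^{\mathrm{mix}}$ or its dual \cite[Theorem 1.4]{BGR}.
\item[(e)] If $\Gamma$ is preserved by $\lex$ and by min or mi, then it is ll-closed \cite{BKclass,Bod}; see \cite[Proposition 9]{BG}.
\end{itemize}
\end{theorem}

\begin{lemma}\label{lem:cases}
Let $\Gamma$ be preserved by min, mi, or ll. Suppose that it has no constant polymorphism and is not split. Then it pp-defines $<$, and it does not have index $[0,1]$.
\end{lemma}

\begin{proof}
Suppose that $\Gamma$ is preserved by all permutations. By (c) it is then preserved by every binary injection, and in particular by ll. So it pp-defines $W$ by Proposition~\ref{prop:W}. But $W$ is not preserved by all permutations. Hence $\Gamma$ pp-defines $<$, by (b). If $\Gamma$ is ll-closed, Proposition~\ref{prop:W} and Theorem~\ref{thm:A} finish the proof.

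Suppose that $\Gamma$ is not ll-closed but has a binary injective polymorphism $f$. By the product Ramsey theorem there are arbitrarily large grids on which the order of two values of $f$ depends only on the order of the arguments. Since $f$ preserves $<$, it behaves there like $\lex(x,y)$ or $\lex(x,-y)$, possibly after swapping its arguments. The operation $\lex(x,-\lex(x,-y))$ orders pairs as $\lex$ does. So in both cases $\lex$ preserves $\Gamma$, contrary to (e).

By (d) we may therefore assume, after dualizing, that $\Gamma$ pp-defines $R^{\mathrm{mix}}$. The relation $\exists w\,(R^{\mathrm{mix}}(x,w,z)\wedge R^{\mathrm{mix}}(w,y,z'))$ satisfies (V1), because $x\le\min(z,z')$ forces $x=w=y$. It satisfies (V2) with $w=x$ or $w=y$. So Theorem~\ref{thm:A} applies.
\end{proof}

A language with a constant polymorphism has every index, since the program only has to look for a constraint with an empty relation. For the other languages we obtain the following.

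\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite temporal language without a constant polymorphism.
\begin{enumerate}
\item $\Gamma$ has index $[0,1]$ if and only if $\Gamma$ or its dual is split.
\item $\Gamma$ has index $[1,2]$ if and only if it has index $[0,2]$, if and only if $\Gamma$ or its dual is split, grounded, or preserved by min or mi.
\item $\Gamma$ has index $[1,3]$ if and only if it has any index at all, if and only if $\Gamma$ or its dual is preserved by min, mi, or ll.
\end{enumerate}
\end{theorem}

\begin{proof}
The programs are given by Theorem~\ref{thm:upper} and Proposition~\ref{prop:min}. Conversely, if $\Gamma$ has some index, then $\CSP(\Gamma)$ is expressible in fixed-point logic. By Theorem~\ref{thm:known}(a) we may assume that $\Gamma$ is preserved by min, mi, or ll. This proves item 3, and item 1 follows from Lemma~\ref{lem:cases}.

If the last condition of item 2 fails, then $\Gamma$ is ll-closed and neither split nor grounded. It pp-defines $<$ by Lemma~\ref{lem:cases} and $W$ by Proposition~\ref{prop:W}, and it has a lever by Lemma~\ref{lem:lever}. By Theorem~\ref{thm:B} it does not have index $[0,2]$.
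\end{proof}

All three classes already occur among the ll-closed languages. The language $\{R^{\min}\}$ has index $[0,1]$, and it is not solved by Datalog~\cite{BKll}. The language $\{W,<\}$ has index $[1,2]$ but not $[0,1]$. The language $\{W,I,<\}$ has index $[1,3]$ but not $[0,2]$. In particular $W$ is not split and $I$ is not grounded. Lemma~\ref{lem:transfer} now gives the following.

\begin{corollary}
There is no Datalog reduction from $\CSP(\{W,<\})$ to the CSP of a split language, such as $\{R^{\min}\}$. There is none from $\CSP(\{W,I,<\})$ to the CSP of a language that is split, grounded, or preserved by min or mi.
\end{corollary}

\section{Conclusion}

Each of the three nested loops in the algorithm of Bodirsky and K\'ara corresponds to a fixed point that a negation-free existential program cannot avoid. The temporal CSPs in fixed-point logic fall into three classes according to the nesting they need, and the classes can be recognized from the constraint relations. We have not classified the languages of index $[0,0]$, which is not covered by Lemma~\ref{lem:transfer}. We also do not know whether each of the three classes has a problem that is complete under Datalog reductions.

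\end{document}
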